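# A One-Step Proof of Zhang's Lower Bound for Statistical Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of T. Zhang's lower bound on the prior-averaged risk of an arbitrary randomized estimator, with the original constants. The proof applies $\ln x\le x-1$ once, to a two-valued weight divided by a likelihood ratio, and takes expectations. It needs no mutual information, data-processing theorem, binary divergence or variational formula. The same kind of quotient also gives Zhang's information exponential inequality and its localized form, so the upper and lower bounds share one mechanism.**

***Index Terms*— Bayes risk, Fano's inequality, likelihood ratio, lower bound, PAC-Bayes, randomized estimation**

## I. Introduction

This note simplifies the proof of the main lower bound theorem of Zhang [1, Theorem 6.1]. The theorem says that no estimator can be accurate on average when every small ball has little prior mass and the candidate distributions are close in KL-divergence. We show that it is the expectation of a single pointwise inequality. For completeness, we also prove the inequality on which the upper bounds of [1] rest.

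The setting is that of [1]. A parameter space $\mathcal G$ carries a prior probability measure $\pi$. A randomized estimator assigns to each sample $Z$ a probability measure $\hat\pi=\hat\pi(Z)$ on $\mathcal G$, from which the estimate $\hat\theta$ is drawn. For probability measures $P$ and $Q$, write

$$D_{KL}(P\|Q)=\int\ln\frac{dP}{dQ}\,dP\in[0,\infty],$$

with value $\infty$ unless $P\ll Q$.

Section II states the upper bounds, and Section III states the main theorem. The proofs are collected in Section IV. That of the main theorem, in Section IV-B, can be read on its own. Section V compares it with earlier proofs.

As in [1], all functions, including densities, are taken to be jointly measurable. In Section II, the expectations are assumed to exist term by term. We reorder integrals only for non-negative integrands.

## II. Information Exponential Inequality

The upper bounds of [1] belong to the PAC-Bayes theory begun by McAllester [2]. For $\alpha=0$, the next statement is Lemma 2.1 together with Theorem 2.1 of [1]. For general $\alpha$ it contains [1, Corollary 3.2], which Zhang obtains by transforming the prior. We use the density argument found in Catoni [3] and in Hellström and Durisi [4], and claim no novelty for this section.

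*Theorem 2.1 (Localized Exponential Inequality):* Let $L_\theta(Z)$ be real-valued, let $m(\theta)=\mathbf E_Z e^{-L_\theta(Z)}$, and let $\alpha\in[0,1]$. Suppose that $c(\alpha)=\ln\mathbf E_{\theta\sim\pi}m(\theta)^\alpha$ is finite, where $c(0)=0$. For a randomized estimator $\hat\pi$, put

$$\delta(Z)=\mathbf E_{\theta\sim\hat\pi}\big[-L_\theta(Z)-(1-\alpha)\ln m(\theta)\big]-D_{KL}(\hat\pi\|\pi)-c(\alpha),$$

with $\delta=-\infty$ when the divergence is infinite. Then $\mathbf E_Ze^{\delta}\le1$. In particular, $\mathbf E_Z\delta\le0$, and $\mathbf P(\delta>t)\le e^{-t}$ for every $t$.

The convergence bound for information risk minimization [1, Theorem 4.1] is a special case.

*Corollary 2.1:* Let $Z=(Z_1,\dots,Z_n)$ be iid, and let $L_\theta(Z)=\rho\sum_i\ell_\theta(Z_i)$ with $\rho>0$. Suppose that $\hat\pi$ minimizes $\mathbf E_{\theta\sim\pi'}L_\theta(Z)+D_{KL}(\pi'\|\pi)$ over $\pi'$ in a fixed set $S$, and define

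$$r_{\rho,S}=\inf_{\pi'\in S}\Big[\mathbf E_{\theta\sim\pi'}\mathbf E_{Z_1}\ell_\theta(Z_1)+\frac{D_{KL}(\pi'\|\pi)}{\rho n}\Big].$$

Then for $\alpha\in[0,1)$,

$$-\mathbf E_Z\mathbf E_{\theta\sim\hat\pi}\ln\mathbf E_{Z_1}e^{-\rho\ell_\theta(Z_1)}\le\frac{\rho\, r_{\rho,S}+c(\alpha)/n}{1-\alpha}.$$

*Proof:* We may assume $c(\alpha)<\infty$. The minimized objective is at most its value at any fixed $\pi'\in S$, so its mean is at most $\rho n\,r_{\rho,S}$. Insert this and $\ln m(\theta)=n\ln\mathbf E_{Z_1}e^{-\rho\ell_\theta(Z_1)}$ into $\mathbf E_Z\delta\le0$. ∎

## III. Lower Bounds

Now let each $\theta\in\mathcal G$ index a distribution $P_\theta$, and let $Z=(Z_1,\dots,Z_n)\sim P_\theta^n$. The cost of reporting $a$ when the truth is $\theta$ is an arbitrary non-negative function $R_\theta(a)$. For $B\subset\mathcal G$ with $\pi(B)>0$, let $\pi_B$ be the prior conditioned on $B$, and let

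$$\Delta_B=\mathbf E_{\theta\sim\pi_B}\mathbf E_{\theta'\sim\pi_B}D_{KL}(P_\theta\|P_{\theta'}).$$

The main theorem is the following. It is proved in Section IV-B.

*Theorem 3.1 (Zhang [1, Theorem 6.1]):* Suppose that $\Delta_B<\infty$. Every randomized estimator $\hat\pi(Z)$ on a set $B'\subset\mathcal G$ satisfies

$$
\begin{aligned}
&\mathbf E_{\theta\sim\pi_B}\mathbf E_{Z\sim P_\theta^n}\mathbf E_{\hat\theta\sim\hat\pi(Z)}R_\theta(\hat\theta)\\
&\quad\ge\frac12\sup\Big\{\epsilon:\inf_{a\in B'}\ln\frac1{\pi_B(\{\theta:R_\theta(a)<\epsilon\})}\ge2n\Delta_B+\ln4\Big\}.
\end{aligned}\tag{1}
$$

*Remark 3.1:* Finiteness of $\Delta_B$ is implicit in [1], since (1) is false if its condition may be met as $\infty\ge\infty$. For example, take $\pi_B$ uniform on $B=B'=[0,1]$, let $P_\theta$ be the point mass at $\theta$, and let $R_\theta(a)=\mathbf 1(a\ne\theta)$. Every ball with $\epsilon=1$ is null, yet $\hat\theta=Z_1$ has zero risk.

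Zhang's proof uses data processing, following Blahut [5] and Han and Verdú [6]. Chen, Guntuboyina and Y. Zhang [7] proved (1) with the mutual information $I(\theta;Z)$ in place of the larger quantity $n\Delta_B$. The proof below gives that version as well (Remark 4.1).

## IV. Proofs

Each claim is recalled before its proof.

### A. Proofs for Section II

**Theorem 2.1** We have $\mathbf E_Ze^\delta\le1$, and hence $\mathbf E_Z\delta\le0$ and $\mathbf P(\delta>t)\le e^{-t}$.

*Proof:* Put $w=e^{-L_\theta(Z)-c(\alpha)}m(\theta)^{\alpha-1}$, with $w=0$ where $m(\theta)=\infty$. Then $\mathbf E_{\theta\sim\pi}\mathbf E_Zw\le1$. When the divergence is finite, let $p=d\hat\pi/d\pi$. By Jensen's inequality,

$$e^{\delta}=\exp\Big(\mathbf E_{\theta\sim\hat\pi}\ln\frac wp\Big)\le\mathbf E_{\theta\sim\hat\pi}\frac wp\le\mathbf E_{\theta\sim\pi}w.$$

When the divergence is infinite, $e^\delta=0$. Averaging over $Z$ gives the first claim. The other two follow from $\delta\le e^\delta-1$ and $\mathbf 1(\delta>t)\le e^{\delta-t}$. ∎

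### B. Proofs for Section III

Since the risk is non-negative, only positive $\epsilon$ matter in (1). The theorem can therefore be restated as follows.

**Theorem 3.1** Let $\lambda=2n\Delta_B+\ln4<\infty$ and $\epsilon>0$. If

$$\pi_B(\{\theta:R_\theta(a)<\epsilon\})\le e^{-\lambda}\quad\text{for all }a\in B',\tag{2}$$

then the left side of (1) is at least $\epsilon/2$.

*Proof:* Draw $\theta,\theta'$ independently from $\pi_B$, then $Z\sim P_\theta^n$, and then $\hat\theta\sim\hat\pi(Z)$. Put

$$R=R_\theta(\hat\theta),\qquad p=\prod_{i=1}^n\frac{dP_\theta}{dP_{\theta'}}(Z_i),\qquad w=\frac{1+e^\lambda\,\mathbf 1(R<\epsilon)}2 .$$

As $\Delta_B<\infty$, the ratio $p$ is almost surely defined and positive, and $\mathbf E\ln p=n\Delta_B$. We have $\ln(2w)\ge\lambda$ if $0\le R<\epsilon$, and $\ln(2w)=0$ if $R\ge\epsilon$. In both cases,

$$\lambda\Big(1-\frac R\epsilon\Big)-\ln2-\ln p\;\le\;\ln\frac wp\;\le\;\frac wp-1.\tag{3}$$

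Dividing by $p$ makes $\theta'$ the source of the sample, because $p^{-1}dP_\theta^n\le dP_{\theta'}^n$. We can then integrate over $\theta$ first and apply (2) with $a=\hat\theta$:

$$\mathbf E\frac wp\le\mathbf E_{\theta'\sim\pi_B}\mathbf E_{Z\sim P_{\theta'}^n}\mathbf E_{\hat\theta\sim\hat\pi(Z)}\big[\mathbf E_{\theta\sim\pi_B}w\big]\le\frac{1+e^\lambda e^{-\lambda}}2=1.$$

Taking expectations in (3) gives $\lambda(1-\mathbf ER/\epsilon)\le n\Delta_B+\ln2=\lambda/2$, that is, $\mathbf ER\ge\epsilon/2$. ∎

*Remark 4.1:* Two known strengthenings need no further argument.

- The cost $\epsilon\mathbf 1(R_\theta(a)\ge\epsilon)$ also satisfies (2). Applying the theorem to it gives $\mathbf P(R\ge\epsilon)\ge1/2$.
- Any fixed distribution $Q$ of the sample may replace $P_{\theta'}^n$, with $p=dP_\theta^n/dQ$. Then $\mathbf E_{\theta\sim\pi_B}D_{KL}(P_\theta^n\|Q)$, if finite, replaces $n\Delta_B$ throughout. When $Q$ is the marginal law of $Z$, this quantity is $I(\theta;Z)$, and we recover [7, inequality (6)].

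*Remark 4.2:* The ingredients are classical. Applying $\ln x\le x-1$ to a quotient of mean at most one is the textbook proof of Gibbs' inequality and of Shannon-type lower bounds on the rate-distortion function [8, Chapter 9]. It also underlies the Donsker–Varadhan inequality. The weight $2w$ is close to $e^{\lambda\mathbf 1(R<\epsilon)}$, and exponentials of indicators are the usual test functions in variational proofs of Fano-type bounds, such as the proof of Birgé's lemma in [9]. The contribution here is to pair this weight with the likelihood ratio of two prior draws in the pointwise inequality (3), whose mean is the whole theorem.

## V. Discussions

The earlier routes to Theorem 3.1 that we know all pass through an intermediate theorem. They are of two kinds.

The first kind reduces estimation to a binary test. Zhang [1] applies data processing to the event of success and bounds the mutual information by $n\Delta_B$ with Jensen's inequality. He then inverts the binary divergence using its monotonicity, and returns to the risk with Markov's inequality. The proof in [7] follows the same plan. Gerchinovitz, Ménard and Stoltz [10] streamline the testing step to data processing, joint convexity and a bound on the binary entropy. Xu and Raginsky [11] and Esposito [12] work through the Neyman–Pearson function. A recent formalization [13] reduces Fano's inequality for finitely many hypotheses to three uses of $\ln x\le x-1$, still by way of data processing and binary entropy.

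The second kind uses a variational formula [14], [15]. The closest result to our argument is Majumdar's [15, Section 5], who derives from the Donsker–Varadhan inequality that, for $s>0$,

$$s\,\mathbf ER\ge-\sup_a\ln\mathbf E_{\theta\sim\pi_B}e^{-sR_\theta(a)}-I(\theta;Z).$$

Theorem 3.1 can be deduced from this by taking $s=\lambda/\epsilon$, bounding the Laplace transform by $2e^{-\lambda}$, and proving $I(\theta;Z)\le n\Delta_B$. A self-contained proof along these lines must establish both the variational inequality and the comparison with $n\Delta_B$.

The proof in Section IV-B rests on the same change of measure, but has no intermediate theorem. Beyond the definition and non-negativity of the KL-divergence, it uses a two-case check, one application of $\ln x\le x-1$, and one reordering of integrals. The risk, the average divergence and the small-ball mass enter as the means of the three random terms $R$, $\ln p$ and $w/p$ in (3).

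The proof also explains the constants. The weight $w$ spends half of its unit mean on success and half on a constant, which costs $\ln2$. The threshold $2n\Delta_B+\ln4$ is the value of $\lambda$ at which $n\Delta_B+\ln2=\lambda/2$.

Finally, the upper and lower bounds of [1] come from the same construction. In each, a weight has mean at most one when parameter and sample are independent, and it is divided by the density that creates their dependence. For the upper bound, that density comes from the estimator. For the lower bound, it comes from the statistical model.
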